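# A SHORT PROOF OF THE MINIMAX BOUND FOR FUNCTIONALS OF THE SPECTRAL DENSITY OF STATIONARY GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of Ludeña's local asymptotic minimax lower bound for Gateaux differentiable functionals of the spectral density of a centered stationary Gaussian field on $\mathbb Z^d$. The constant is unchanged, and every symmetric loss that is non decreasing in the size of the error is allowed. The spectral density need only be square integrable and positive almost everywhere. Trace asymptotics for products of Toeplitz matrices are replaced by two applications of the Cauchy–Schwarz inequality and Fejér's theorem. Hájek's theorem is replaced by an average of two-point tests.

**Résumé.** On donne une preuve élémentaire de la minoration minimax locale de Ludeña pour les fonctionnelles Gateaux-différentiables de la densité spectrale d'un champ gaussien stationnaire centré, avec la même constante et pour toute perte symétrique croissant avec l'erreur. Il suffit que la densité soit de carré intégrable et strictement positive presque partout.

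**AMS Subject Classification.** 62G05, 62M40, 62M15.

*Keywords and phrases:* Minimax bounds, Gaussian fields, spectral density, Fejér means, Ziv–Zakai inequality.

## 1. INTRODUCTION

Sharp asymptotic lower bounds for the risk are usually obtained in two stages. A least favorable parametric family is shown to be locally asymptotically normal (LAN), and the minimax theorem of Hájek [13] is then applied to it. Khas'minskii and Ibragimov [14] treated functionals of the spectral density of a Gaussian process in this way. Still in dimension one, densities with zeros were studied by Ginovyan [12] and, for parametric families, by Bakirov [2]. The bound for fields is the main theorem of Ludeña [15, Th. 2.1].

Most of the work in [15] goes into the LAN property. It is derived from a likelihood expansion of Davies [8] and from the asymptotics of $\operatorname{Tr}[(T_n(f)^{-1}T_n(g))^p]$ for all $p\ge2$, where $T_n$ denotes a Toeplitz matrix. These asymptotics rest in turn on Schatten norm bounds (Doukhan *et al.* [10]), an induction with polynomial approximation (Avram [1]) and an approximation of the inverse matrix (Dahlhaus [7]).

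Some shortcuts are now available. Spectral distribution theorems for $T_n(f)^{-1}T_n(g)$ (see Donatelli *et al.* [9]) can stand in for the trace asymptotics, but this moves the work into a citation and leaves Hájek's theorem in place. The van Trees inequality avoids that theorem when the loss is quadratic (see Gassiat and Stoltz [11]). A test between a single pair of parameters handles other losses, but gives a smaller constant (see Merhav [17, Ex. 4]).

Our purpose is to prove the whole theorem directly, under weaker hypotheses. Two observations make this possible.

First, a lower bound for the risk requires only an *upper* bound for the information. Along a line of spectral densities, one change of variables makes the observations exactly independent, and that upper bound then follows from a pointwise comparison with the Fejér mean. The comparison is the Máté–Nevai bound for Christoffel functions [16]. We combine it with a total mass identity, as Simon [18, Sect. 3] does on the circle. A related view of the information, in terms of compressed multiplication operators, is used by Castruccio [5] for infill asymptotics.

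Second, two-point tests do give the exact constant once they are averaged along a long interval. This averaging is the form of the Ziv–Zakai method [19] due to Bellini and Tartara [4] and Chazan *et al.* [6]; see Bell *et al.* [3] for general losses.

Both devices are classical, and our contribution is to combine them into a proof of this theorem. We prove each in the form needed. Apart from basic linear algebra and integration, we quote only Fejér's theorem and Lyapunov's central limit theorem. The construction of efficient estimators, also studied in [15], is not considered here.

Section 2 states the theorem and two lemmas, and compares the hypotheses with those of [15]. Section 3 contains the proofs.

## 2. LOWER BOUNDS

Let $\mathcal T=(-\pi,\pi]^d$, viewed as a torus, and let $\|\cdot\|$ be the norm of $L^2(\mathcal T,d\lambda)$. By a spectral density we mean a non negative even function $g\in L^2(\mathcal T)$. Under $E_g$, the real field $(X_k)_{k\in\mathbb Z^d}$ is centered and Gaussian, with
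$$E_gX_kX_l=\int_{\mathcal T}e^{i\langle k-l,\lambda\rangle}g(\lambda)\,d\lambda .$$
The data are $\mathbf x^n=(X_k)_{k\in L_n}$, where $L_n$ is a rectangle with $n_i$ sites in direction $i$. Write $N=|L_n|$. Limits in $n$ are taken along any sequence of rectangles with $\min_i n_i\to\infty$.

We fix a spectral density $f$ such that
$$f>0\quad\text{almost everywhere.}\tag{2.1}$$
Let $\phi$ be a real functional defined on the spectral densities in an $L^2$ neighborhood of $f$. We suppose that there is an even function $D\phi(f)\in L^2(\mathcal T)$ such that, for each bounded even real function $h$,
$$\phi(f+sfh)=\phi(f)+s\int_{\mathcal T}hf\,D\phi(f)\,d\lambda+o(s)\qquad(s\to0).\tag{2.2}$$
This holds if $\phi$ is Gateaux differentiable at $f$ with an even derivative.

Let $W$ be the set of even functions $w:\mathbb R\to[0,\infty)$ which vanish at $0$ and are non decreasing on $[0,\infty)$. Throughout, $Z$ is a standard Gaussian variable and
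$$\sigma=\sqrt2\,(2\pi)^{d/2}\,\|fD\phi(f)\| .$$
Since $\sigma$ may be infinite, we put $w(\pm\infty)=\sup w$.

**Theorem 2.1.** *Assume (2.1) and (2.2), and let $w\in W$. Define*
$$\Delta=\lim_{\delta\to0}\ \liminf_{n}\ \inf_{\phi_n}\ \sup_{\|g-f\|<\delta}E_g\,w\big(\sqrt N(\phi_n-\phi(g))\big),$$
*where $\phi_n$ ranges over the estimators based on $\mathbf x^n$ and $g$ over the spectral densities. Then*
$$\Delta\ \ge\ E\,w(\sigma Z)=\frac1{\sqrt{2\pi}}\int_{-\infty}^{+\infty}w\Big(\sqrt2\,(2\pi)^{d/2}\|fD\phi(f)\|\,x\Big)e^{-x^2/2}\,dx.\tag{2.3}$$

This contains Theorem 2.1 of [15]. There $f$ is bounded away from zero, which gives (2.1), and $\phi$ is Gateaux differentiable near $f$ with an even derivative, which gives (2.2). The other assumptions of [15] are not needed. These are the $L^2$ equicontinuity, the uniform bounds over classes of densities and functionals, the comparability of the $n_i$, and the integrability condition on $w$.

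**Remark 2.2.** As in [15], the supremum is over a ball around $f$. It could not be confined to an arbitrary class containing $f$, since that class might be $\{f\}$. If $f$ is bounded away from zero, however, (2.3) remains true when $g-f$ is required to be a trigonometric polynomial.

The first lemma reduces the problem to independent observations and bounds their information.

**Lemma 2.3.** *Assume (2.1), and let $h$ be a bounded even real function. For each $n$ there are an invertible real matrix $B$ and real numbers $a_1,\dots,a_N$, with $|a_j|\le\|h\|_\infty$, having the following properties. For every $s$ with $|s|\,\|h\|_\infty<1$, under the spectral density $f(1+sh)$ the coordinates of $Y=B\mathbf x^n$ are independent and $Y_j\sim\mathcal N(0,1+sa_j)$. Moreover,*
$$\limsup_n\frac1N\sum_{j=1}^Na_j^2\le\frac{\|h\|^2}{(2\pi)^d}.\tag{2.4}$$

The second lemma bounds the errors of a test in such a model.

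**Lemma 2.4.** *For each $n$ let $a_1,\dots,a_N$ be real numbers, bounded uniformly in $n$ and $j$. Suppose that $\limsup_n\frac1{2N}\sum_ja_j^2\le\sigma_0^{-2}$, where $0<\sigma_0<\infty$. For fixed $t$ and large $n$, let $P_t$ be the product of the laws $\mathcal N(0,1+ta_j/\sqrt N)$. Then, for fixed $t\ge0$ and $r>0$ and any Borel sets $A_n\subset\mathbb R^N$,*
$$\liminf_n\big[P_t(A_n)+P_{t+2r}(A_n^c)\big]\ge P(\sigma_0|Z|>r).\tag{2.5}$$

## 3. PROOFS

We use the two classical theorems in the following forms.

- *Fejér's theorem.* If $f\in L^1(\mathcal T)$ and $\min_in_i\to\infty$, then the means
$$\bar f_n(\lambda)=\frac1{(2\pi)^dN}\int_{\mathcal T}\Big|\sum_{k\in L_n}e^{i\langle k,\lambda-\nu\rangle}\Big|^2f(\nu)\,d\nu$$
converge to $f$ in $L^1(\mathcal T)$.
- *Lyapunov's theorem.* Consider a sequence of sums of independent centered variables. Suppose that the variances of the sums tend to $\rho^2<\infty$, and that the total of the third absolute moments of the summands tends to $0$. Then the sums converge in distribution to $\rho Z$. (For $\rho=0$ this is Chebyshev's inequality.)

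**Proof of Lemma 2.3:** Let $v(\lambda)$ be the column vector $(e^{i\langle k,\lambda\rangle})_{k\in L_n}$ and put $T(g)=\int_{\mathcal T}g\,vv^*\,d\lambda$, where $*$ denotes the conjugate transpose. For real even $g$ this matrix is real and symmetric. For a spectral density it is the covariance matrix of $\mathbf x^n$.

By (2.1), $T(f)$ is positive definite. Diagonalizing $T(f)^{-1/2}T(fh)T(f)^{-1/2}$ in an orthonormal basis gives an invertible real matrix $B$ with
$$BT(f)B^*=I,\qquad BT(fh)B^*=\operatorname{diag}(a_1,\dots,a_N).$$
As $T$ is linear, $Y=B\mathbf x^n$ has the stated law.

Let $p_1,\dots,p_N$ be the coordinates of $Bv$. The diagonal entries of the two identities above read
$$\int_{\mathcal T}f|p_j|^2\,d\lambda=1,\qquad \int_{\mathcal T}h\,f|p_j|^2\,d\lambda=a_j .$$
Thus $a_j$ is an average of $h$. Hence $|a_j|\le\|h\|_\infty$ and, by Cauchy–Schwarz, $a_j^2\le\int h^2f|p_j|^2\,d\lambda$. Put $d\mu=(2\pi)^{-d}d\lambda$ and $\kappa=(2\pi)^dN^{-1}f\sum_j|p_j|^2$. Summing over $j$, we get
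$$\int\kappa\,d\mu=1,\qquad\frac1N\sum_ja_j^2\le\int h^2\kappa\,d\mu\le\int h^2\,d\mu+\|h\|_\infty^2\int(\kappa-1)_+\,d\mu.\tag{3.1}$$

It remains to show that the last integral tends to zero. We have $B^*B=T(f)^{-1}$ and $v^*v=N$, so a second application of Cauchy–Schwarz gives
$$\sum_j|p_j|^2=v^*T(f)^{-1}v\ \ge\ \frac{(v^*v)^2}{v^*T(f)v}=\frac{N}{(2\pi)^d\bar f_n}.$$
In other words, $\kappa\ge f/\bar f_n$. Since $\kappa-1$ has integral zero, for every $m>0$
$$\int(\kappa-1)_+\,d\mu=\int(1-\kappa)_+\,d\mu\le\int\frac{(\bar f_n-f)_+}{\bar f_n}\,d\mu\le\mu\{f<m\}+\frac1m\int|\bar f_n-f|\,d\mu .$$
On the right, the second term tends to zero with $n$ by Fejér's theorem, and the first tends to zero as $m\to0$ by (2.1). Together with (3.1), this proves (2.4). $\square$

**Proof of Lemma 2.4:** The ratio of the variance of the $j$th coordinate under $P_t$ to its variance under $P_{t+2r}$ is $1-b_j$, where
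$$b_j=\frac{2ra_j}{\sqrt N+(t+2r)a_j}=O(N^{-1/2})$$
uniformly in $j$. Pass to a subsequence which realizes the lower limit in (2.5) and along which $\frac12\sum_jb_j^2$ has a limit $\rho^2$. By hypothesis, $0\le\rho\le2r/\sigma_0$.

Let $Z_1,\dots,Z_N$ be the coordinates, scaled to be standard Gaussian under $P_t$. Then
$$\Lambda:=\log\frac{dP_{t+2r}}{dP_t}=\frac12\sum_j\big[\log(1-b_j)+b_jZ_j^2\big]=\frac12\sum_jb_j(Z_j^2-1)-\frac14\sum_jb_j^2+O(N^{-1/2}),$$
where the remainder is not random. The first term on the right has variance $\frac12\sum_jb_j^2$, and $\sum_j|b_j|^3\to0$. By Lyapunov's theorem, $\Lambda$ converges in distribution under $P_t$ to $\rho Z-\rho^2/2$.

The function $\min(1,e^x)$ is bounded and continuous. Writing $\gamma$ for the density of $Z$, we obtain
$$P_t(A_n)+P_{t+2r}(A_n^c)\ge\int\min(1,e^\Lambda)\,dP_t\ \longrightarrow\ \int_{\mathbb R}\min\big(\gamma(z),\gamma(z-\rho)\big)\,dz=P(|Z|>\rho/2).$$
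As $\rho/2\le r/\sigma_0$, this proves (2.5). $\square$

**Proof of Theorem 2.1:** We may suppose $\sigma>0$. Fix a small $\delta>0$ and a sequence of estimators $\phi_n$, and let $R_n$ be the supremum of the risk of $\phi_n$ over $\|g-f\|<\delta$. Since $\delta$ and the estimators are arbitrary, it suffices to show that $\liminf_nR_n\ge Ew(\sigma Z)$.

As in [14, 15], we truncate the least favorable direction. Put $q=fD\phi(f)$ and, for large integers $M$,
$$q_M=q\,\mathbf 1_{\{|q|\le M\}},\qquad h_M=q_M/\|q_M\|^2 .$$
Then $h_M$ is bounded and even, and
$$\int_{\mathcal T}h_Mq\,d\lambda=1,\qquad\sigma_M:=\frac{\sqrt2\,(2\pi)^{d/2}}{\|h_M\|}\longrightarrow\sigma\quad(M\to\infty).\tag{3.2}$$

Fix $M$ and let $g_t=f(1+th_M/\sqrt N)$ for $0\le t\le M$. For large $n$ all the $g_t$ are spectral densities with $\|g_t-f\|<\delta$. By (2.2) and (3.2),
$$\varepsilon_n:=\sup_{0\le t\le M}\big|\sqrt N(\phi(g_t)-\phi(f))-t\big|\longrightarrow0 .$$
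Apply Lemma 2.3 to $h_M$. Under $g_t$, the vector $Y$ has the law $P_t$ of Lemma 2.4, whose hypotheses hold with $\sigma_0=\sigma_M$. Since $B$ is invertible, $U=\sqrt N(\phi_n-\phi(f))$ is a function of $Y$.

Draw $\tau$ uniformly from $[0,M]$ and then $Y$ from $P_\tau$, and call $Q$ the joint law. The variable $V=(|U-\tau|-\varepsilon_n)_+$ is at most $\sqrt N|\phi_n-\phi(g_\tau)|$. Hence
$$R_n\ge E_Q\,w(V).\tag{3.3}$$

Next we bound the tails of $V$. Let $0\le u<r<M/2$. Once $\varepsilon_n<r-u$, the inequality $|U-\tau|\ge r$ implies $V>u$, so that
$$\begin{aligned}M\,Q(V>u)&\ge\int_0^MP_t(U\ge t+r)\,dt+\int_0^MP_t(U<t-r)\,dt\\&\ge\int_0^{M-2r}\big[P_t(U\ge t+r)+P_{t+2r}(U<t+r)\big]\,dt .\end{aligned}$$
The two events in the bracket are complementary, so Lemma 2.4 applies for each $t$. Using Fatou's lemma and then letting $r\downarrow u$, we find
$$\liminf_nQ(V>u)\ge\Big(1-\frac{2u}M\Big)_+P(\sigma_M|Z|>u).\tag{3.4}$$
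This holds trivially for $u\ge M/2$ as well.

Finally we integrate over the levels of $w$. For $0<y<\sup w$, let $u(y)=\inf\{u\ge0:w(u)>y\}$, which is finite. Then $w>y$ on $(u(y),\infty]$ and $w\le y$ on $[0,u(y))$. By (3.3), Fatou's lemma and (3.4),
$$\liminf_nR_n\ge\liminf_n\int_0^{\sup w}Q\big(V>u(y)\big)\,dy\ge\int_0^{\sup w}\Big(1-\frac{2u(y)}M\Big)_+P\big(\sigma_M|Z|>u(y)\big)\,dy .$$
The left side does not depend on $M$. Letting $M\to\infty$ and using Fatou's lemma once more,
$$\liminf_nR_n\ge\int_0^{\sup w}P\big(\sigma|Z|>u(y)\big)\,dy=\int_0^{\sup w}P\big(w(\sigma Z)>y\big)\,dy=E\,w(\sigma Z).$$
The first equality holds because $P(\sigma|Z|=u(y))=0$, whether or not $\sigma$ is finite. $\square$

**Proof of Remark 2.2:** The preceding proof applies to any bounded even functions $h_M$ satisfying (3.2). Suppose $f\ge m>0$. For fixed $M$, let real even trigonometric polynomials $p$ tend to $fh_M$ in $L^2$. Then $p/f$ is bounded and tends to $h_M$ in $L^2$, while $c=\int p\,D\phi(f)\,d\lambda$ tends to $1$. Taking $p$ close enough to $fh_M$ for each $M$, we may therefore replace $h_M$ by $p/(cf)$ and keep (3.2). With this choice, $g_t-f=tp/(c\sqrt N)$ is a trigonometric polynomial. $\square$
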